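# Superlinear Dual Descent for Piecewise Quadratic Network Flow, with a Matching Lower Bound at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Newton-type methods for network flow aim at superlinear convergence, but this guarantee is usually local and counts iterations. This paper counts rounds of $B$-bit messages between neighbors, with unrestricted local computation. Consider $n$ nodes, diameter $D$, and convex costs with $m$ linear or quadratic pieces in total. We give a deterministic dual method that obtains $W$ bits of accuracy in $\tilde O(D+\sqrt{DmW/B}+(m+nW)/B)$ rounds, regardless of conditioning. Conversely, for $n\le m\le n^2$, $\log n\lesssim D\le n$ and $\log^2n\lesssim W\le n$, every randomized algorithm needs $\tilde\Omega(D+\min\{DW,\sqrt{DmW/B}\})$ rounds on some network, even for linear costs. The bounds agree up to logarithms if also $m/(DB)\le W\le DmB/n^2$. In particular, for $\sqrt n\le W\le n$, exact minimum cost flow with $W$-bit integer data and $W$-bit messages has worst-case round complexity $\tilde\Theta(n^{3/2})$.

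## I. Introduction

Dual descent solves network flow problems through exchanges between neighbors, but it needs many of them. Zargham, Ribeiro, Ozdaglar and Jadbabaie [1] accelerate it with Newton directions approximated from $N$-hop information. Near the optimum, their gradient norm decays quadratically until it meets a floor set by the approximation. Their experiments also show that fewer iterations need not mean less communication. This leaves open the question behind their method: how many correct digits can a network produce in $T$ rounds?

We study this question for convex costs with $m$ linear or quadratic pieces (Section II). Up to logarithmic factors, and in the parameter range given in the abstract, the answer for $T\gg D$ is $BT^2/(Dm)$. In that range the best worst-case convergence is superlinear, and it is global. It is also far slower than the digit doubling of Newton's method, and no algorithm can close the gap.

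The upper bound comes from a dual method that gains $s$ bits per iteration, for a chosen $s$. All nodes build the same $O(s)$-bit model of the dual function, using sums over a spanning tree. This is Newton's model when no breakpoint of the costs is nearby, and otherwise it includes the breakpoints (Section III). Sending a new model each time would cost as much as collecting the input. However, the digits of a breakpoint agree with those of an optimal price difference down to some scale, and they stop mattering soon after. Each breakpoint therefore has to be paid for in at most four iterations (Section IV).

The lower bound shows that this tradeoff between the size of a model and the number of iterations is unavoidable. We construct a network whose optimal price holds a chain of pointers in its binary digits. Each pointer is computed from the earlier ones by tables stored at alternate ends of a long link (Section V). The lower bound extends to the smooth strictly convex costs of [1], with curvature constants exponential in $W$.

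For exact minimum cost flow, de Vos [2] obtains $n^{1/2+o(1)}(\sqrt n+D)$ rounds times a polynomial in $W$. Interior point methods also give two-party protocols with $\tilde O(n^{3/2})\,\mathrm{poly}(W)$ bits [3], [4]. For $B=W\ge\sqrt n$, these do not improve the worst-case $O(n^2)$ rounds needed to collect the input. The known unconditional lower bound is $\tilde\Omega(\sqrt n+D)$ for short messages [5], [6], and the standard reductions from disjointness face a barrier for flows [7]. To our knowledge, neither a subquadratic upper bound nor a superlinear lower bound was known for $B=W\ge\sqrt n$. The closest lower bounds are for streaming cuts with exponentially large capacities [8], [9] and for intersecting two monotone curves [10]. Like ours, they build on pointer chasing [11]. Our network is a relative of Zadeh's [12], which Disser and Skutella [13] also use to carry out computations. Our algorithm draws on Tardos's fixing of edges scale by scale [14], on decoding from sparse errors [15], and on modular quantization [16].

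## II. The Network Optimization Problem

Let a connected simple network have nodes $1,\dots,n$, hop diameter at most $D$, oriented edges, and node-edge incidence matrix $A$. The problem is

$$\text{minimize } f(x)=\sum_e\phi_e(x^e)\quad\text{subject to } Ax=b,\quad x^e\in I_e. \tag{1}$$

**Assumption 1.** Problem (1) is feasible. Each $I_e\subseteq[-1,1]$ is a closed interval. Each $\phi_e$ is continuous and convex, has slopes in $[-1,1]$, and is piecewise polynomial of degree at most two. There are at most $m$ pieces in total, where $m\ge n$.

The bounds $\pm1$ only fix the units. Let $f^*$ be the optimal cost. An *$\epsilon$-solution* is a vector with $x^e\in I_e$, $\|Ax-b\|_1\le\epsilon$ and $f(x)\le f^*+\epsilon$. We write $\epsilon=2^{-W}$ and assume $W\ge\log m$. Logarithms are binary, and tildes on $O,\Omega,\Theta$ hide powers of $\log(mW)$.

### A. Communication

We use the CONGEST model [17]. Node $i$ knows $b^i$, the data of its incident edges, and $n,m,D,W$. In each round it sends $B\ge\log m$ bits to each neighbor. Local computation is unrestricted. The tail of each edge outputs the flow on that edge. A randomized algorithm must succeed with probability at least $2/3$.

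Pipelining on a breadth-first tree broadcasts $\ell$ bits, wherever they are held, in $O(D+\ell/B)$ rounds. It also performs a *summation* in the same time: each node holds a list of integers modulo a power of two, of total length $\ell$ bits, and all nodes learn the componentwise sum. A quantity known to all nodes is *public*. Every choice based on public data follows a fixed rule, so its result is public too.

### B. The dual function

Regard each piece as a separate parallel edge, owned by its tail, and absorb the left ends of the intervals into $b$. Piece $k$ then carries a flow in $[0,u_k]$, and its marginal cost rises linearly from $c_k^0$ to $c_k^1$. By convexity, this problem is equivalent to (1).

Now increase every $u_k$ and every $c_k^1$ by $\epsilon_1=\epsilon/(12m)$. The cost of any previously allowed flow on a piece changes by at most $2\epsilon_1$. Truncating a flow back to the old capacity changes its cost and the imbalance by at most $2\epsilon_1$ per piece. An $\epsilon/2$-solution of the modified problem thus gives an $\epsilon$-solution of (1). We work with the modified problem, in which $\epsilon_1\le u_k\le3$, $c_k^1-c_k^0\ge\epsilon_1$ and $|c_k^0|,|c_k^1|\le2$.

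Let $A_k$ be the incidence vector of piece $k$, and put $c_k^\theta=(1-\theta)c_k^0+\theta c_k^1$. The dual function is

$$q_0(\lambda)=\sum_k u_k\int_0^1(A_k^\top\lambda-c_k^\theta)_+\,d\theta-b^\top\lambda. \tag{2}$$

Its minimum is $q^*=-f^*$. Its gradient is $Ax(\lambda)-b$, where $x(\lambda)$ is the locally computed maximizer of the Lagrangian. The gradient is $(6m/\epsilon_1)$-Lipschitz, and its entries are at most $6m$ in magnitude. Shortest path distances in the residual network of an optimal flow give a minimizer $\lambda^*\in[-2n,2n]^n$, which we fix.

To bound the level sets, define

$$q(\lambda)=q_0(\lambda)+12m\sum_i\big[(\lambda^i-2n)_++(-\lambda^i-2n)_+\big].$$

Then $\lambda^*$ also minimizes $q$, with value $q^*$. We treat the new terms as $2n$ further pieces in (2), with $A_k$ a signed unit vector. Direct estimates give

$$6m\|\lambda\|_1-36mn^2\le q(\lambda)-q^*\le18m\|\lambda\|_1+12mn^2. \tag{3}$$

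## III. Dual Descent with Piecewise Quadratic Models

Choose an integer $s\ge s_0:=\lceil\log(1000mW)\rceil$ and set

$$\gamma=2^{-s},\qquad\eta=\gamma^4,\qquad P=5n,\qquad\mu_j=84mn^2\gamma^j.$$

Let $\Lambda_j=\{\lambda:q(\lambda)\le q^*+\mu_j\}$, and let $\mathbb B$ be the Euclidean unit ball. The method maintains a public iterate $\lambda_j$ and a public invertible matrix $M_j$ with

$$\lambda_j+M_j\mathbb B\subseteq\Lambda_j\subseteq\lambda_j+PM_j\mathbb B. \tag{4}$$

By (3), this holds for $\lambda_0=0$ and $M_0=4n^{3/2}I$. Before the first iteration, the nodes broadcast every $A_k$, and every $u_k$ with relative error at most $\eta$.

Iteration $j$ works with $Q(t)=[q(\lambda_j+M_jt)-q(\lambda_j)]/\mu_j$. Define

$$\beta_k=\|M_j^\top A_k\|,\quad a_k=\frac{M_j^\top A_k}{\beta_k},\quad z_k^\theta=\frac{c_k^\theta-A_k^\top\lambda_j}{\beta_k},\quad w_k=\frac{u_k\beta_k}{\mu_j}.$$

Let $\psi(\tau,z)$ equal $(\tau-z)_+$ if $z\ge0$ and $(z-\tau)_+$ if $z<0$. Then $Q(t)=g^\top t+\Phi(t)$, where

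$$g=-\frac{M_j^\top b}{\mu_j}+\sum_kw_ka_k\int_0^1\mathbf 1[z_k^\theta<0]\,d\theta,\qquad\Phi(t)=\sum_kw_k\int_0^1\psi(a_k^\top t,z_k^\theta)\,d\theta. \tag{5}$$

We call the term indexed by $(k,\theta)$ a *hinge* at location $z_k^\theta$. The numbers $c_k^0,c_k^1$ are the *breakpoints*, and there are at most $6m$ of them. Each has a public estimate $\tilde c$, a public error bound, and the status open or closed. Initially all are open, with infinite error bound. We write $\tilde z=(\tilde c-A_k^\top\lambda_j)/\beta_k$. An iteration has four steps.

1. **Breakpoints.** *Refresh* each open breakpoint whose error bound exceeds $\eta\beta_k$: obtain a public estimate with error bound $\eta^2\beta_k$. Then permanently close each open breakpoint with $|\tilde z|\ge P+2$.

2. **Curvature.** For this iteration only, split at location $0$ each piece with $\tilde z_k^0\le-1$ and $\tilde z_k^1\ge1$. Its two parts share the weight $w_k$ in proportion to their lengths. Compute estimates $\tilde w_k$ and $\tilde z_k^\theta$ from the public data. Substituting them in (5) defines $\tilde\Phi$.

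3. **Gradient.** Let $\hat g$ be the vector $g$ of (5), computed with the true weights $w_k$ and the estimated locations $\tilde z_k^\theta$. Obtain a public $\tilde g$ with $\|\tilde g-\hat g\|\le\eta$.

4. **Update.** Let $\tilde Q(t)=\tilde g^\top t+\tilde\Phi(t)$, and let $\tilde Q^*$ be its minimum on $P\mathbb B$. Put $\rho=1-11\eta$ and
$$\mathcal C=\rho\,\{t\in P\mathbb B:\tilde Q(t)\le\tilde Q^*+3\gamma/4\}.$$
Choose $d$ and $E$ with $d+E\mathbb B\subseteq\mathcal C\subseteq d+nE\mathbb B$. Set $\lambda_{j+1}=\lambda_j+M_jd$ and $M_{j+1}=M_jE$.

By John's theorem [18], such $d$ and $E$ exist for every compact convex set in $\mathbb R^n$ with nonempty interior. Only Steps 1 and 3 communicate. We implement them in Section IV.

### A. Convergence

The method needs neither a line search nor a good starting point.

**Proposition 1.** *Under Assumption 1, (4) holds for every $j$. In particular, $q(\lambda_j)-q^*\le84mn^2\,2^{-sj}$.*

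The model need not be uniformly close to $Q$, because a slightly misplaced steep hinge causes a large error. The next lemma shows that a small contraction toward the iterate absorbs this error.

**Lemma 1.** *Suppose (4) holds up to iteration $j$. Then $\|\hat g\|\le49m$, and for every $t\in P\mathbb B$,*

$$\tilde Q(\rho t)\le Q(t)+\gamma/8,\qquad Q(\rho t)\le\tilde Q(t)+\gamma/8. \tag{6}$$

**Proof.** After Step 1, every breakpoint satisfies $|\tilde z-z|\le\eta\max\{1,|z|\}$. This is immediate for open breakpoints. Suppose $c$ was closed in iteration $i\le j$, when $\beta_k$ had the value $\beta$. Then $|\tilde c-c|\le\eta\beta$ and $|c-A_k^\top\lambda_i|\ge(P+1)\beta$. Since $\lambda_j\in\Lambda_i$, (4) gives $|c-A_k^\top\lambda_j|\ge\beta$, and the claim follows.

After splitting there are at most $6m$ pieces, and their estimated weights have relative error at most $6\eta$. A piece whose true ends have opposite signs now has an end with $|z|\le2$. Hence $(1-\theta)|z_k^0|+\theta|z_k^1|\le|z_k^\theta|+4$ for all pieces, and

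$$|\tilde z_k^\theta-z_k^\theta|\le\eta(|z_k^\theta|+5)\le11\eta\max\{|z_k^\theta|,1/2\}. \tag{7}$$

By (4), $Q\le1$ on $\mathbb B$. As $\Phi\ge0$, it follows that $\|g\|\le1$ and that $\Phi\le2$ on $\mathbb B$. Call a hinge *near* if $|z_k^\theta|\le1/2$. A near hinge of piece $k$ contributes at least half its weight to $\Phi(a_k)+\Phi(-a_k)\le4$. The near hinges therefore have total weight at most $48m$.

Move only the near hinges to their estimated locations, and let $Q_1$ be the resulting function (5). The other hinges keep their signs under estimation, by (7). Thus $Q_1(t)=\hat g^\top t+\Phi_1(t)$, and $\|\hat g\|\le1+48m$. Since $(\tau-z)_+-(-z)_+$ is $1$-Lipschitz in $z$, we also have $|Q_1-Q|\le264m\eta$.

Corresponding hinges of $\Phi_1$ and $\tilde\Phi$ have locations of the same sign. Their locations and weights agree within factors in $[\rho,1/\rho]$. Moreover, $\psi(\rho\tau,z)=\rho\psi(\tau,z/\rho)$, and $\psi$ is nonincreasing in $|z|$ for a fixed sign of $z$. Comparing hinge by hinge gives

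$$\tilde\Phi(\rho t)\le\Phi_1(t),\qquad\Phi_1(\rho t)\le\tilde\Phi(t).$$

In either comparison the linear terms differ by at most $\eta P+11\eta\cdot49mP$. The total error is at most $1000mP\eta\le\gamma/8$, because $m\gamma\le1/1000$. ∎

**Proof of Proposition 1.** We use induction and work in the coordinates $t$ of iteration $j$. Let $Q^*=\min Q$, and put

$$\mathcal K=\{Q\le Q^*+\gamma\},\qquad\mathcal K_{1/2}=\{Q\le Q^*+\gamma/2\}.$$

Both sets lie in $P\mathbb B$, and $\mathcal K$ represents $\Lambda_{j+1}$. By (6), $|\tilde Q^*-Q^*|\le\gamma/8$. Applying (6) again gives

$$\rho^2\mathcal K_{1/2}\subseteq\mathcal C\subseteq\mathcal K.$$

So $\mathcal C$ has nonempty interior, and $d+E\mathbb B\subseteq\mathcal K$. Contracting $\mathcal K$ by $1/2$ toward a minimizer maps it into $\mathcal K_{1/2}$. Therefore

$$\mathcal K-d\subseteq\mathcal K-\mathcal K\subseteq2\rho^{-2}(\mathcal C-\mathcal C)\subseteq4n\rho^{-2}E\mathbb B\subseteq PE\mathbb B.\qquad∎$$

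## IV. Convergence Rate

Proposition 1 counts iterations, and a larger $s$ makes each iteration more expensive. Balancing these effects gives the first main result.

**Proposition 2.** *Under Assumption 1, and for $B,W\ge\log m$, a deterministic algorithm computes a $2^{-W}$-solution of (1) in*

$$O\left(\Big[D+\sqrt{\frac{DmW}{B}}+\frac{nW+m\log(mW)}{B}\Big]\log m\right) \tag{8}$$

*rounds.*

While the square root dominates, doubling the number of rounds quadruples the number of correct bits. The bound involves no curvature constants.

The proof uses two lemmas. The first transmits a vector cheaply when most of its coordinates are explained by a known subspace.

**Lemma 2.** *Let $V\subseteq\mathbb R^N$ be a public subspace of dimension at most $n$, with $1\le N\le6m$. Let each coordinate of $z\in[-1/\eta,1/\eta]^N$ be held by one node. Suppose some vector of $V$ agrees with $z$ to within $\eta^3$ on all but $k$ coordinates, where $k$ is unknown. Then a public $\tilde z$ with $\|\tilde z-z\|_\infty\le\eta^2$ can be obtained by $O(\log m)$ summations of total length $O((n+k)s\log m)$.*

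**Proof.** Let $V_\ell$ be the set of vectors that differ from a vector of $V$ in at most $\ell$ coordinates. We try $\ell=n,2n,4n,\dots$ in turn.

The set $V_{2\ell}$ is a union of $m^{O(\ell)}$ subspaces of dimension at most $3\ell$. Its unit sphere in the maximum norm therefore has a $1/(2N)$-net of size $m^{O(\ell)}$. If $\|v\|_\infty=1$, a random sign vector $\sigma$ satisfies $|\sigma^\top v|\ge1$ with probability at least $1/2$. By a union bound over the net, some sign matrix $S$ with $O(\ell\log m)$ rows satisfies

$$\|Sv\|_\infty\ge\tfrac12\|v\|_\infty\quad\text{for all }v\in V_{2\ell}.$$

This matrix depends only on public data.

The nodes round $z$ to a vector $\hat z$ of multiples of $\eta^3$. They compute $S\hat z$ by a summation with $O(s)$ bits per entry, and choose $\tilde z\in V_\ell$ minimizing $\|S\tilde z-S\hat z\|_\infty$. A second summation counts the coordinates with error above $\eta^2$. The procedure stops if there are none.

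If $\ell\ge k$, some $z^\circ\in V_\ell$ is within $\eta^3$ of $z$. Then $\|S(\tilde z-z^\circ)\|_\infty\le4N\eta^3$, so $\|\tilde z-z\|_\infty\le(8N+1)\eta^3\le\eta^2$ and the procedure stops. Adding the lengths over the trials proves the lemma. ∎

To apply this to Step 1, consider a breakpoint $c$ of piece $k$. Its distance $\delta=c-A_k^\top\lambda^*$ from the optimal price difference is the same in all iterations. With $t^*=M_j^{-1}(\lambda^*-\lambda_j)$, we have

$$z=a_k^\top t^*+\delta/\beta_k,\qquad\|t^*\|\le P. \tag{9}$$

Taken over the breakpoints being refreshed, the first terms form a vector in a public subspace of dimension at most $n$. Call a refresh *exceptional* if $|\delta|>\eta^3\beta_k$. Only these refreshes count toward the parameter $k$ of Lemma 2.

**Lemma 3.** *Every refresh has $|z|\le1/\eta$. Each breakpoint has at most four exceptional refreshes.*

**Proof.** In iteration $0$ we have $|z|\le1$. Consider a breakpoint that is still open at the start of iteration $j\ge1$. Let $\bar\beta$ and $\beta$ be its values of $\beta_k$ in iterations $j-1$ and $j$. It was not closed, and $\lambda_j\in\Lambda_{j-1}$, so $|c-A_k^\top\lambda_j|\le(2P+3)\bar\beta$.

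Convexity gives $\lambda^*+\gamma(\Lambda_{j-1}-\lambda^*)\subseteq\Lambda_j$. Comparing the ranges of $A_k^\top\lambda$ on these sets through (4) yields $\gamma\bar\beta\le P\beta$. Thus $|z|\le(2P+3)P/\gamma\le1/(2\eta)$. By (9), $|\delta|\le\beta/\eta$ at every refresh.

An exceptional refresh therefore has $\eta|\delta|\le\beta<|\delta|/\eta^3$. By the rule in Step 1, $\beta$ falls by a factor greater than $1/\eta$ between consecutive refreshes. At most four of them fit in this interval. ∎

**Proof of Proposition 2.** Take $s=s_0+\lfloor\min\{W,\sqrt{DWB/m}\}\rfloor$, so that $s=O(W)$. After $J$ iterations we have $q_0(\lambda_J)-q^*\le\mu_J$ and, by (3), $\|\lambda_J\|\le20n^2$. Smoothness of $q_0$ gives

$$\|Ax(\lambda_J)-b\|^2\le12m\mu_J/\epsilon_1.$$

Also,

$$f(x(\lambda_J))=\lambda_J^\top\nabla q_0(\lambda_J)-q_0(\lambda_J)\le f^*+20n^2\|Ax(\lambda_J)-b\|.$$

Hence $x(\lambda_J)$ is an $\epsilon/2$-solution for some $J=O(W/s)$.

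The initial broadcast has $O(ms)$ bits, with the $u_k$ written in floating point.

For Step 3, the vector $\hat g$ is a sum of $n$ vectors, each known exactly to one node. Each node rounds its coordinates to multiples of $\eta/n^2$. The summands may be huge, but Lemma 1 bounds the coordinates of the rounded sum by $50m$. In units of $\eta/n^2$, it suffices to add modulo the least power of two above $100mn^2/\eta$. This is one summation of length $O(ns)$.

For Step 1, Lemma 3 bounds the total number of exceptional refreshes by $24m$. By Lemma 2, all refreshes together use $O(J\log m)$ summations of total length $O((Jn+m)s\log m)$.

The number of rounds is thus $O([DW/s+(nW+ms)/B]\log m)$. Substituting $s$ gives (8). ∎

### A. Exact solutions

For linear costs, the rounding method of Daitch and Spielman [19] removes the remaining error.

**Corollary 1.** *Consider a feasible instance with linear costs, in which slopes, interval ends and supplies are integers of magnitude at most $2^W$. For $B,W\ge\log m$, a randomized algorithm finds an optimal flow within the bound (8).*

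**Proof.** Put $U=2^W$. Multiply all slopes by $13m^2U^2$, and add to each an independent uniform integer from $\{1,\dots,6mU\}$. The feasible polytope has integer vertices, so any new optimum is optimal for the original costs.

As a function of one slope, the optimal cost is concave and piecewise linear, with integer derivatives in $[-U,U]$. The optimal flow on that edge is unique except at its at most $2U$ kinks. So with probability at least $2/3$ there is a unique optimum $x^*$.

After rescaling, Proposition 2 with precision $O(W)$ gives $x$ whose imbalance and excess cost are at most $\zeta=(mU)^{-C}$, for any fixed $C$. Decompose $x^*-x$ conformally into paths and cycles, and add only the paths to $x$. This moves each coordinate by at most $\zeta$ and gives a feasible flow with excess cost $\zeta\,\mathrm{poly}(mU)$. Every other vertex costs at least $1$ more than $x^*$, so this flow is within $\zeta\,\mathrm{poly}(mU)$ of $x^*$. For large $C$, rounding $x$ gives $x^*$. ∎

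## V. Optimality of the Rate

The second main result applies to all algorithms in the model of Section II-A.

**Proposition 3.** *There is a constant $C_0$ such that the following holds for all large $n$. Let $n\le m\le n^2$, $C_0\log n\le D\le n$ and $C_0\log^2n\le W\le n$. Consider instances satisfying Assumption 1 with linear costs, at most $n$ nodes, at most $m$ edges and diameter at most $D$. Every randomized algorithm that computes $2^{-W}$-solutions on these instances needs*

$$\Omega\left(D+\min\Big\{\frac{DW}{\log^2n},\ \sqrt{\frac{DmW}{B\log n}}\Big\}\right) \tag{10}$$

*rounds in the worst case. The same bound holds for exact solutions with integer data of magnitude at most $2^W$.*

The first term of the minimum rules out early acceleration. For $W\le m/(DB)$, every $O(\log^2n)$ bits cost a trip across the network. The second term matches (8).

The proof needs a hard communication game and a network that plays it. Notation from Sections III and IV is not used in this section.

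### A. A pointer game

Let $K=2^\kappa\ge32$. The game has $r$ *stages* of $s$ *slots* each, numbered consecutively $t=1,\dots,L$ with $L=rs$. Each slot receives a *letter* $p\in\{0,\dots,2K-1\}$. Define

$$\mathrm{sg}(p)=\begin{cases}+1,&p\ge K,\\-1,&p<K,\end{cases}\qquad\mathrm{row}(p)=\mathrm{sg}(p)\,\big(2(p\bmod K)-K+1\big).$$

The rows are the $K$ odd integers in $(-K,K)$, and each comes from exactly two letters.

There is a table entry $Z[t,a,\bar t]$ for each slot $t$, each row $a$, and each slot $\bar t$ in a later stage of the opposite parity. Entries are independent and uniform in $\{0,\dots,2K-1\}$. The letters are defined in order by

$$y_{\bar t}=\sum_t\mathrm{sg}(p_t)\,Z[t,\mathrm{row}(p_t),\bar t],\qquad p_{\bar t}=y_{\bar t}\bmod2K, \tag{11}$$

where an empty sum is zero. The $s$ letters of stage $j$ form its *pointer* $\mathbf p_j$. Let $Z_j$ collect the entries with $\bar t$ in stage $j$. Alice holds $Z_j$ for even $j$, and Bob holds it for odd $j$. In an *exchange*, they send simultaneous messages of prescribed lengths.

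Each pointer depends directly on all earlier pointers of the opposite parity. Revealing the tables of a few stages therefore does not break the chain.

**Lemma 4.** *Let $r\ge4$ and $s\ge6\log r+8$. Suppose a deterministic protocol has $R$ exchanges and $C$ bits in total, and that a function of its transcript equals $(\mathbf p_1,\dots,\mathbf p_r)$ with probability at least $2/3$. Then*

$$R+\frac{128\,C}{s^2K}\ge\frac r2.$$

**Proof.** We may assume $R<r$. Set

$$H=(2K)^s,\qquad k=s(K/16-1),\qquad\Delta=sk/2\ge s^2K/64.$$

Let $\Pi_\tau$ be the transcript after $\tau$ exchanges. Probabilities of random variables below are evaluated at their realized values. A stage $j\ge2$ is *exposed at time $\tau$* if $\Pr[\mathbf p_j\mid\Pi_\tau,Z_{<j}]>4^s/H$. No stage is exposed at time $0$. Define

$$\Delta_{\tau,j}=\log\frac{\Pr[Z_j\mid\Pi_\tau,Z_{<j}]}{\Pr[Z_j]}=\log\frac{\Pr[\Pi_\tau\mid Z_{\le j}]}{\Pr[\Pi_\tau\mid Z_{<j}]},$$

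and call $j$ *heavy* if $\max_\tau\Delta_{\tau,j}>\Delta$.

*Few stages are heavy.* The sum $\sum_j\Delta_{R,j}$ telescopes to $-\log\Pr[\Pi_R]$. This exceeds $C+s$ with probability at most $2^{-s}$. Conditioning on $(\Pi_R,Z_{<j})$ shows that $\mathbb E\,2^{\Delta_{\tau,j}-\Delta_{R,j}}\le1$. So each inequality $\Delta_{\tau,j}\le\Delta_{R,j}+s$ fails with probability at most $2^{-s}$. Outside these events, $\sum_j\max_\tau\Delta_{\tau,j}\le C+rs$. Each maximum is nonnegative, since $\Delta_{0,j}=0$. Hence at most $(C+rs)/\Delta$ stages are heavy.

*Exposure advances slowly.* Fix $\tau<R$ and $2\le l<j$ with $j-l$ odd. We claim that

$$\Pr\big[\,l\text{ unexposed at }\tau,\ \ \Delta_{\tau+1,j}\le\Delta,\ \ j\text{ exposed at }\tau+1\,\big]\le2^{1-s/2}. \tag{12}$$

By symmetry, let Alice hold $Z_j$. Condition on $\Pi_\tau$ and $Z_{<l}$. The two inputs remain independent, and $\mathbf p_l$ is a function of Bob's input. Condition further on Alice's next message and on her tables before stage $j$. This preserves both the independence and Bob's distribution.

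Now $Y=(\mathbf p_1,\dots,\mathbf p_{j-1})$ is a function of Bob's input, and $\mathbf p_j=G(Z_j,Y)$ for the map $G$ given by (11). Let $\mu$ be the conditional law of $Z_j$. It is also the law of $Z_j$ given $(\Pi_{\tau+1},Z_{<j})$, because the remaining conditioning concerns only Bob.

Call $Y$ *good* if its component $\mathbf p_l$ has conditional probability at most $4^s/H$. Call $Z$ *light* if $\mu(Z)$ is at most $2^\Delta$ times its uniform probability. Let $\mathcal L_Y$ be the set of values that $G(\cdot,Y)$ takes with $\mu$-probability above $4^s/H$. Then $|\mathcal L_Y|\le H4^{-s}$. The conditional probability of the event in (12) is

$$\pi=\Pr[\,Y\text{ good},\ Z\text{ light},\ G(Z,Y)\in\mathcal L_Y\,].$$

We bound $\pi$ through many independent instances, in the spirit of [20]. Draw one $Z\sim\mu$ and $k$ independent copies $Y_1,\dots,Y_k$. By Jensen's inequality, the event holds for all $k$ copies with probability at least $\pi^k$.

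Let $\chi(Y)\in(\mathbb F_2^K)^s$ have as its blocks the unit vectors of the rows selected by $\mathbf p_l$. A subspace of dimension at most $k$ contains at most $(k/s+1)^s$ such vectors. To see this, require blocks $1,2,\dots,s$ to vanish in turn, and let $d_\alpha$ be the drop in dimension at block $\alpha$. Once the earlier blocks of a vector in the subspace are fixed, block $\alpha$ ranges over an affine space of dimension $d_\alpha$. That space holds at most $d_\alpha+1$ unit vectors, and $\prod_\alpha(d_\alpha+1)\le(k/s+1)^s$.

Each $\chi$ arises from $2^s$ pointers. Given the earlier copies, the probability that $Y_i$ is good and $\chi(Y_i)$ lies in their span is therefore at most

$$2^s(K/16)^s\,4^s/H=4^{-s}.$$

The probability that this happens for at least $k/2$ copies is at most $2^k2^{-sk}$.

Otherwise, if all copies are good, at least $k/2$ of them have linearly independent $\chi$. An integer matrix with full row rank modulo $2$ is surjective modulo $2K$. So, for uniform $Z$, the values $G(Z,Y_i)$ of these copies are independent and uniform. Under $\mu$, the probability that $Z$ is light and all these values lie in their lists is at most $2^\Delta2^{-sk}=2^{-sk/2}$. Thus $\pi^k\le2^{(1-s)k}+2^{-sk/2}\le2\cdot2^{-sk/2}$, which proves (12).

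*Conclusion.* For each $j$, the probability that the output is correct while $j$ is unexposed at time $R$ is at most $4^s/H\le2^{-s}$. All the excluded events together have probability at most $6r^32^{-s/2}<2/3$. Choose an outcome with correct output that avoids them. In this outcome, every stage $j\ge2$ is exposed at time $R$.

The stages in $\{2,\dots,r\}$ that are not heavy contain an increasing sequence of alternating parity with at least $r-1-2(C+rs)/\Delta$ members. Since no event (12) occurs, induction shows that its $i$th member is unexposed at time $i-1$, for $i\le R+1$. So it has at most $R$ members. Finally, $2rs/\Delta\le4r/s\le r/4$ and $1\le r/4$, and the lemma follows. ∎

### B. A network that plays the game

Put $h=\lceil\log(4KL)\rceil$, $N=Lh$, $\omega_t=2^{(h+5)(L-t)}$ and $U=2^{(h+5)L}$. Slot $t$ is assigned the indices $i_t+1,\dots,i_t+h$, where $i_t=(L-t)h$. Each player defines

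$$T_t(a)=8\sum_{\bar t}\omega_{\bar t}\,Z[t,a,\bar t],\qquad S_t(a)=\omega_ta-T_t(a),$$

summing only over the entries that the player holds. We have $0\le T_t\le\omega_t/4$, so $S_t$ is increasing on the rows.

Each player builds a *ladder* with nodes $i^+$ and $i^-$ for $0\le i\le N$. It has three kinds of components.

- **Bridges.** For $1\le i\le N$, there are edges from both $i^+$ and $i^-$ to $(i-1)^+$, and from $(i-1)^-$ to both $i^+$ and $i^-$. They have slope $2^i$ and interval $[0,U]$. Node $(i-1)^+$ consumes $\nu_i$ units and node $(i-1)^-$ supplies $\nu_i$ units. For $i=i_t+1+e$ with $0\le e<h$, we set $\nu_i=2^e\omega_t$ if $e<\kappa$, and $\nu_i=2^{e+1}\omega_t$ otherwise.

- **Staircases.** Slot $t$ has a staircase at level $i=i_t+\kappa$. Node $i^+$ consumes, and node $i^-$ supplies, the further amount $S_t(1-K)$. For each even $e\in(-K,K)$ there is a *step*: a two-edge path from a hub of $i^+$, through a ground node, to a hub of $i^-$. Both edges have slope $e\,2^{i_t+1}$ and interval $[0,\,S_t(e+1)-S_t(e-1)]$.

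- **Hubs and ground nodes.** All staircases of the ladder share $n_0$ ground nodes. Each of the two nodes of a staircase has $\lceil K/n_0\rceil$ hubs, joined to it by edges of slope $0$ and interval $[-U,U]$. Distinct steps use distinct hub and ground pairs, so the graph is simple. Every staircase uses the first ground node, and unused ground nodes are deleted.

Two paths of length $D_0$ join the ladders, one between the nodes $N^+$ and one between the nodes $N^-$. Their edges have slope $0$ and interval $[-U,U]$. Finally, Alice's $N^+$ supplies $4\sum_t\omega_t$ units and her $N^-$ consumes the same amount.

The graph does not depend on the tables, and all data are integers of magnitude at most $U$. Each bridge acts as a full-wave rectifier that removes the leading binary digit of a price. Each staircase reads the next $\kappa$ digits and looks up a table row.

**Lemma 5.** *The instance is feasible. Let $x$ respect the intervals, have imbalance $\|Ax-b\|_1\le1/(8U)$, and cost at most $1/8$ more than the optimum. Then the value of $x$ on any one edge of the first joining path determines all pointers.*

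**Proof.** We exhibit an optimal flow together with its prices.

*Prices.* By (11), $|y_t|<2^{h-1}$. Let $\sigma_{i_t+1+e}$ be $+1$ or $-1$ according as bit $e$ of $2^{h-1}+y_t$ is $1$ or $0$, and let $\sigma_{N+1}=1$. Then

$$\sum_{e<h}\sigma_{i_t+1+e}2^e=2y_t+1,\qquad\sigma_{i_t+1+\kappa}=\mathrm{sg}(p_t),\qquad\sum_{e<\kappa}\sigma_{i_t+1+e}2^e=\mathrm{sg}(p_t)\,\mathrm{row}(p_t). \tag{13}$$

Put $v_i=\sigma_{i+1}\sum_{1\le l\le i}\sigma_l2^l$. For $i\ge1$, the number $v_i$ is nonzero, has sign $\sigma_{i+1}\sigma_i$, and satisfies $|v_i|=2^i+v_{i-1}$. In both ladders, give $i^\pm$ and its hubs the price $\pm v_i$, and give the ground nodes price $0$. Give the two joining paths the prices $\pm v_N$. All prices are at most $U$ in magnitude.

Call an edge *tight* if its price drop equals its slope. In bridge $i$, the edge from the higher priced of $i^\pm$ to $(i-1)^+$ is tight. So is the edge from $(i-1)^-$ to the lower priced one. The other two edges have price drop strictly below their slope.

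At the staircase of slot $t$, (13) gives $|v_i2^{-i_t-1}-\mathrm{row}(p_t)|<1$. No step edge is tight, and its price drop exceeds its slope exactly when $e<\mathrm{row}(p_t)$.

*Flows.* Saturate those steps and leave the others empty. The ground nodes are balanced. Including its fixed amount, the staircase transfers $S_t(\mathrm{row}(p_t))$ from $i^+$ to $i^-$. Call this amount $X_i$, with $X_i=0$ at levels that have no staircase. Define

$$J_0=0,\qquad J_i=J_{i-1}+\sigma_i\nu_i+\sigma_{i+1}X_i.$$

Send $F_i=\nu_i+\sigma_iJ_{i-1}$ through the two tight edges of bridge $i$, and nothing through the other two. The net amount that $i^+$ sends into its staircase and bridge $i$ is

$$X_i+\sigma_{i+1}\sigma_iF_i=\sigma_{i+1}J_i.$$

For $i<N$ this equals $F_{i+1}-\nu_{i+1}$, so $i^+$ is balanced. Node $0^+$ is balanced because $F_1=\nu_1$. The nodes $i^-$ are balanced by symmetry.

By (13), slot $t$ contributes

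$$2\omega_t(2y_t+1)-\mathrm{sg}(p_t)\,T_t(\mathrm{row}(p_t)) \tag{14}$$

to $J_N$. This is at most $2^{h+1}\omega_t$ in magnitude, so all slots after $t$ contribute at most $\omega_t/8$ together. For $i=i_t+1+e$ it follows that

$$|J_{i-1}|\le\begin{cases}(2^e-1)\omega_t+\omega_t/8,&e<\kappa,\\2(2^e-1)\omega_t+\omega_t/4+\omega_t/8,&e\ge\kappa.\end{cases}$$

In both cases $|J_{i-1}|<\nu_i$, so $0<F_i<U$.

Summing (14) over the slots and using (11), the two ladders draw

$$J_N^{\rm Alice}=\sum_t\omega_t(2-4\xi_ty_t),\qquad J_N^{\rm Bob}=\sum_t\omega_t(2+4\xi_ty_t),$$

where $\xi_t=1$ in even stages and $\xi_t=-1$ in odd stages. These add up to the supply $4\sum_t\omega_t$. Sending $J_N^{\rm Bob}$ along the first joining path, and back along the second, completes a feasible flow $x^*$. It satisfies complementary slackness with the prices $\lambda$ above, so it is optimal. Since $|4y_t|<2^{h+1}$ and consecutive $\omega_t$ have ratio $2^{h+5}$, the integer $J_N^{\rm Bob}$ determines every $y_t$.

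*Stability.* Let $c$ be the vector of slopes. Then

$$c^\top(x-x^*)=\sum_e(c_e-A_e^\top\lambda)(x^e-x^{*e})+\lambda^\top(Ax-b).$$

A tight edge contributes zero to the sum. Any other edge contributes at least $|x^e-x^{*e}|$, by integrality and complementary slackness. These deviations therefore total at most $1/8+1/8$.

The tight edges form a forest, consisting of two long paths with hubs attached as leaves. Delete the given edge from this forest and apply flow conservation to one of the two resulting parts of its tree. The deviation on that edge is at most $1/4+1/(8U)<1/2$, so rounding recovers $J_N^{\rm Bob}$. ∎

**Proof of Proposition 3.** Set $L_0=\lfloor W/(200\log n)\rfloor$, $n_0=\lfloor n/10\rfloor$ and $D_0=\lfloor D/10\rfloor$. Let $K$ be the largest power of two not exceeding $m/(1000L_0)$. For large $n$, $K\ge32$. Take any integer $s$ with

$$6\log n+8\le s\le L_0/4, \tag{15}$$

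and let $r=\lfloor L_0/s\rfloor$. Such $s$ exist when $C_0$ is large.

We have $h\le2\log n$, $N\le n/100$ and $LK\le m/1000$. Each ladder has at most $2(N+1)+n_0+2L\lceil K/n_0\rceil$ nodes and $4N+2LK+2L\lceil K/n_0\rceil$ edges. All its nodes lie within $O(h)$ hops of its first ground node. So the network has at most $n$ nodes, at most $m$ edges, and diameter at most $D$.

Also $8U^2\le2^{W/2}$. After flows and slopes are divided by $U$, Assumption 1 holds, and Lemma 5 applies to every $2^{-W/2}$-solution. It applies to exact solutions of the integer instance as well.

Suppose an algorithm uses $T$ rounds. Fix its random bits so that it succeeds on at least $2/3$ of the tables. Divide time into blocks of $D_0$ rounds. What one ladder sends into the joining paths during a block cannot affect what the other sends during that block. The interior nodes of the paths have no private data, so both players can simulate them. Hence the players can simulate each block with one exchange, announcing what their own ladder sends into the paths.

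This protocol has $R=\lceil T/D_0\rceil$ exchanges and $C=4BT$ bits. Its transcript determines the output on the middle edge of the first path. Lemmas 4 and 5 give $T/D_0+512BT/(s^2K)\ge r/2-1\ge r/4$, so

$$T=\Omega\big(\min\{DL_0/s,\ ms/B\}\big). \tag{16}$$

Moreover, $T=\Omega(D)$. Otherwise the output on the middle edge would not depend on the tables, contradicting Lemma 4 with $R=C=0$.

Let $s^*=\sqrt{DL_0B/m}$. If $s^*$ lies in the range (15), the nearest admissible $s$ in (16) gives $T=\Omega(\sqrt{DmL_0/B})$. If $s^*$ lies below that range, the smallest admissible $s$ gives $T=\Omega(DL_0/\log n)$. If it lies above, then $\sqrt{DmL_0/B}=DL_0/s^*<4D$, and $T=\Omega(D)$ suffices. This proves (10). ∎

### C. Consequences

Comparing (8) with (10) determines the round complexity at high precision.

**Corollary 2.** *Under the conditions of Proposition 3, suppose also that $m/(DB)\le W\le DmB/n^2$. Then the worst-case round complexity of finding a $2^{-W}$-solution under Assumption 1 is*

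$$\tilde\Theta\big(D+\sqrt{DmW/B}\big).$$

*The same holds for randomized exact minimum cost flow with $W$-bit integer data. In particular, if $B=W$ and $\sqrt n\le W\le n$, the exact problem on $n$-node networks has worst-case round complexity $\tilde\Theta(n^{3/2})$.*

**Proof.** The two added inequalities say that $m/B$ and $nW/B$ are at most $\sqrt{DmW/B}$. The first also gives $\sqrt{DmW/B}\le DW$. Apply Propositions 2 and 3 and Corollary 1. For the last claim, take $D=n$ and $m=n^2$. ∎

The lower bound does not rely on kinks or on hard capacities.

**Corollary 3.** *In the parameter range of Proposition 3, bound (10) also holds for $2^{-W}$-solutions of problems with $I_e=\mathbb R$ and twice continuously differentiable costs, where $2^{-O(W)}\le\phi_e''\le2^{O(W)}$ and $\phi_e''$ is $2^{O(W)}$-Lipschitz.*

**Proof.** Define $\Psi$ on $[0,\infty)$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''(\tau)=\min\{\tau,1\}$. Then $\Psi(\tau)\ge\tau-1$. In the rescaled instance above, drop the intervals and use the costs

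$$c_ex+\epsilon x^2+\Psi\big(\mathrm{dist}(x,I_e)/\epsilon\big),\qquad\epsilon=2^{-W}.$$

These have the stated regularity. An $\epsilon$-solution $x$ has new cost at most $f^*+(m+1)\epsilon$. With $\tau_e=\mathrm{dist}(x^e,I_e)/\epsilon$, this gives $\sum_e(\tau_e-1)\le O(m)+\epsilon\sum_e\tau_e$, so $\sum_e\tau_e=O(m)$. Projecting $x$ onto the old intervals therefore yields an $O(m\epsilon)$-solution of the linear instance. Since $O(m\epsilon)\le2^{-W/2}$, the proof of Proposition 3 applies. ∎

## VI. Conclusion

For piecewise linear or quadratic costs, dual descent can converge superlinearly in the number of communication rounds, globally and regardless of conditioning. In the range of Corollary 2, and once $T\gg D$, the best worst-case error after $T$ rounds is $2^{-\tilde\Theta(BT^2/(Dm))}$. The rate arises from a tradeoff like the one observed experimentally in [1], between improving a step and taking another.

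The matching bounds concern high precision. They do not settle the complexity for polynomially bounded data, and we have not shown that the terms $m/B$ and $nW/B$ in (8) are necessary. Our method also uses unrestricted local computation, notably in Lemma 2. Whether the same rate is attainable with inexpensive local updates remains open.
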